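# Survey sampling below the smoothness threshold: the minimax rate for a variable importance measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file contains $N$ independent observations $(V,A,Y)$. Every context $V\in[0,1]^d$ is known, but the bounded exposure $A$ and outcome $Y$ can be read for only $n$ observations. We study the variable importance measure of $A$, which is the average treatment effect on the treated when $A$ is binary. We assume positivity and known Hölder smoothness $\alpha$ and $\beta$ for the exposure and outcome regressions, with $s=\alpha+\beta<d/2$. The law of $V$ is unrestricted. We prove that the minimax root mean squared error, over all sequential sampling designs and all estimators, is of exact order
$$n^{-1/2}+\big\{N\log(e+nN^{-2s/d})\big\}^{-s/d}.$$
Root-$n$ estimation is thus possible if and only if $N$ is at least of order $n^{d/(2s)}$, and a cluster design achieves it. Rejective and determinantal designs with inclusion probabilities $O(n/N)$ cannot achieve it for any $N$. If $N/n^{d/(2s)}\to\infty$, we also construct confidence intervals, uniformly valid under a non-degeneracy condition, whose asymptotic variance is arbitrarily close to that of the optimal Neyman allocation.

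## 1 Introduction

Suppose that a statistician holds a file of $N$ independent observations, knows a summary of each, and can afford to read only $n$ of them in full. Which ones should she read, and how accurately can she then estimate a pathwise differentiable parameter? Building on Bertail et al. (2016), Chambaz, Joly and Mary (2018) combine survey sampling with targeted minimum loss estimation. They compare rejective (Sampford's) and determinantal designs and minimize the asymptotic variance. Chiba and Morikawa (2026) and Ma and Candès (2026) pursue the optimization of such first-order variances.

The variance governs the error only if a second-order remainder is $o_P(n^{-1/2})$. This is assumption A3 of Chambaz et al. (2018), and it is restrictive. When the nuisance functions have total smoothness $s<d/2$, no estimator based on $n$ independent observations converges faster than $n^{-2s/(d+2s)}$ (Robins et al., 2009).

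We show that the choice of design can remove this obstruction. We treat the example of Chambaz et al. (2018), with the whole context serving as summary. A large file contains observations with nearly identical contexts, and reading them in clusters makes it possible to estimate the remainder. We determine the minimax rate for every $n\le N$, including its logarithmic factor. We also prove that the repulsive designs which reduce the variance cannot provide this gain.

The closest results concern files that are read entirely. Higher-order and doubly cross-fitted estimators are due to Robins et al. (2008) and Newey and Robins (2018). For a related parameter, and a density of $V$ bounded above and below, McClean et al. (2024) reach $N^{-s/d}$ up to a logarithmic factor. Aronow and Lopatto (2026) and Hou and Li (2026) study the effect of rough densities on other parameters. For discrete contexts, Zeng et al. (2024) prove a lower bound with effective sample size $N\log N$, and Tan and Syrgkanis (2026) report a matching estimator. Close pairs are also a familiar device in geostatistical design (Diggle and Lophaven, 2006). To our knowledge, the dependence of the rate on both $n$ and $N$, with the design optimized, was not known.

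Section 2 sets up the problem and states the minimax rate. Section 3 contrasts repulsive designs with a cluster design. Section 4 optimizes the variance and builds confidence intervals (CIs). Section 5 works out an example, and Section 6 contains the proofs.

## 2 Inference from large data sets with rough nuisance parameters

Section 2.1 describes the parameter and the model. Section 2.2 formalizes the sampling procedures and states the main theorem. We write $Pf=\int f\,dP$ and $\|f\|^2=Pf^2$, and we equip $\mathbb R^d$ with the supremum norm.

### 2.1 The parameter and its remainder

Let $O=(V,A,Y)\in[0,1]^d\times[-1,1]^2$ have law $P$. Set $R=\mathbf 1\{A=0\}$ and
$$g(V)=E[R\mid V],\quad \mu(V)=E[A\mid V],\quad b(V)=E[Y\mid A=0,V],\quad a=\mu/g,\quad \zeta=E[A^2].$$
The variable importance measure of Chambaz et al. (2012) is
$$\psi=\Psi(P)=\frac{E[AY]-\theta}{\zeta},\qquad \theta=E[A\,b(V)].$$

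Let $H(\alpha,B)$ be the set of functions on $[0,1]^d$ whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $B$, those of the highest order being Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $B$. Throughout, we fix $B\ge1$, $c_0\in(0,1/4]$ and $\alpha,\beta>0$ such that
$$s=\alpha+\beta<d/2 .$$
The model $\mathcal M$ consists of all laws satisfying two conditions.

**M1.** There are versions $g,\mu\in H(\alpha,B)$ and $b\in H(\beta,B)$.

**M2.** We have $g(V)\ge c_0$ almost surely, and $\zeta\ge c_0$.

The letters $c,C$ denote positive constants that depend only on $(d,\alpha,\beta,B,c_0)$ unless stated otherwise. They may change from line to line.

For functions $a',b'$ of $V$, let $f_{a',b'}(O)=Ab'(V)+a'(V)R\,(Y-b'(V))$. Then
$$f_{a',b'}-f_{a,b}=(A-aR)(b'-b)+(a'-a)R(Y-b)-R(a'-a)(b'-b).\tag{1}$$
The first two terms are centered given $V$, so
$$Pf_{a',b'}=\theta-\mathcal R(a',b'),\qquad \mathcal R(a',b')=P\big[g\,(a'-a)(b'-b)\big].\tag{2}$$
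Up to normalization, $\mathcal R$ is the remainder that Chambaz et al. (2018) require to be negligible. The influence function of $\Psi$ is $D=(AY-f_{a,b}-\psi A^2)/\zeta$.

### 2.2 The minimax rate

The file $O_1,\dots,O_N$ is drawn independently from $P$. A *procedure with budget $n$* sees $V_1,\dots,V_N$, reads $(A_i,Y_i)$ for at most $n$ indices, and returns an estimator $\hat\psi$. Each index may depend on the contexts, on earlier readings and on external randomization. The design is *one-stage* if the indices do not depend on any reading. Let
$$\mathcal E(n,N)=\inf\ \sup_{P\in\mathcal M}\big(E_P[(\hat\psi-\Psi(P))^2]\big)^{1/2},$$
where the infimum is over all procedures with budget $n$.

**Theorem 1.** *Let $\Lambda=\log(e+nN^{-2s/d})$. For all $1\le n\le N$,*
$$c\,\big\{n^{-1/2}+(N\Lambda)^{-s/d}\big\}\le\mathcal E(n,N)\le C\,\big\{n^{-1/2}+(N\Lambda)^{-s/d}\big\}.$$
*The upper bound is attained by a one-stage design. The lower bound already holds for binary $A$.*

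In particular, $\sqrt n\,\mathcal E(n,N)$ stays bounded if and only if $nN^{-2s/d}$ does. Moreover, for any fixed $\eta>0$, reading $N^{2s/d+\eta}$ well-chosen observations is as good as reading the whole file, up to a constant depending on $\eta$.

Three restrictions should be kept in mind. The procedure uses the constants that define $\mathcal M$. The budget counts readings, and we make no claim about the time needed to compute the design. Finally, the lower bound uses irregular laws of $V$, so it does not apply if $V$ is known to have a smooth positive density.

## 3 Survey sampling designs and the second-order remainder

Section 3.1 shows that designs without clustering gain nothing over the lower bound for $n$ independent observations. Section 3.2 presents a design that estimates the remainder.

### 3.1 Rejective and determinantal designs

**Theorem 2.** *Let $1\le n\le N$ and $\bar h\ge1$. Consider a one-stage design whose sample $\mathcal S$ satisfies*
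$$\Pr(\mathcal I\subset\mathcal S\mid V_1,\dots,V_N)\le(\bar h n/N)^{|\mathcal I|}\quad\text{whenever }|\mathcal I|\in\{2,3\}.\tag{3}$$
*Every estimator based on all contexts and on this sample has maximal root mean squared error over $\mathcal M$ at least $c\,n^{-2s/(d+2s)}$. Here $c$ depends on $\bar h$ but not on $n$ or $N$. This holds even if $V$ is known to be uniform.*

For determinantal designs, joint inclusion probabilities are at most the products of the first order ones, by Hadamard's inequality. The same is true of rejective designs, by negative association (Joag-Dev and Proschan, 1983). Both therefore satisfy (3) when their first order inclusion probabilities are at most $\bar hn/N$. Since $2s/(d+2s)<1/2$, they miss the root-$n$ rate by a power of $n$, however large the file.

### 3.2 A cluster sampling design

Fix functions $\hat a,\hat b$ with $|\hat a|\le1/c_0$ and $|\hat b|\le1$. They may be the output of any learning algorithm run on other data. Our goal is to estimate $\mathcal R(\hat a,\hat b)$.

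The design has three integer parameters: the number $m$ of clusters, the number $K$ of evaluation points in each cluster, and an order of extrapolation $L$. Increasing $K$ reduces the variance per reading. Increasing $L$ reduces the bias as if the file had size $NL$.

Fix $\varepsilon\in(0,1/2]$ such that $\gamma=(1-\varepsilon)^2>2s/d$. This implies $2(1+\varepsilon)s<d$. For the *levels* $0\le i\le I=\lfloor\frac12\log_2N\rfloor$, set
$$t_i=\tfrac18(1-2^{-\varepsilon})\,2^{-i(1+\varepsilon)}N,\qquad L_i=\lceil 2^{-i(1+\varepsilon)}L\rceil,\qquad r_i=\frac1{2t_iL_i}.$$
Let $x_i$ be the smallest integer power of $2$ with $x_i^d\ge r_i$. Both $r_i$ and $x_i$ are nondecreasing in $i$, and
$$x_i^d\le 2^dr_i\le C\min\big\{N^{-1/4},\ 2^{2i(1+\varepsilon)}/(NL)\big\}.\tag{4}$$

**Sorting and splitting the file.** Interleave the binary digits of the $d$ coordinates of each context. Order the resulting strings lexicographically, break ties at random, and close this order into a circle.

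In the original numbering, the first $m$ observations are *seeds*. The next ones are cut into consecutive *folds* of independent Poisson sizes. There is one anchor fold of mean size $N/8$, and there are $2^i$ folds of mean size $t_i$ at each level $i$. The total mean size is at most $N/4$. If the folds do not fit in the file, or if the anchor fold has fewer than $K-1$ members, we return $0$.

The remaining steps are carried out for each seed, with the same folds and independent randomization.

**Anchors and candidates.** The *anchors* $O_{(1)},\dots,O_{(K)}$ are the seed and its $K-1$ successors on the circle within the anchor fold.

Let $\mathcal L_j(x)=\sum_k\binom jk(-x)^k/k!$ be the Laguerre polynomials. Define coefficients $c_{L,j}$ by
$$\varphi_L(x)=\frac{e^{-x}}L\Big(\sum_{j=0}^{L-1}\mathcal L_j(x)\Big)^2=\sum_{j=1}^{2L-1}c_{L,j}\,\frac{x^{j-1}e^{-x}}{(j-1)!},\tag{5}$$
and put $\bar c_L=\sum_j|c_{L,j}|$. In each fold of level $i$, choose one of the two directions uniformly, and choose a rank $j$ with probability $|c_{L_i,j}|/\bar c_{L_i}$. The *candidate* of the fold is its $j$th member met when going round the circle from the seed in that direction. There is no candidate if the fold has fewer than $j$ members. Let $W$ be the product, over the folds of all levels, of the factors $\operatorname{sign}(c_{L_i,j})\,\bar c_{L_i}$.

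**Stencils.** Let $q$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree at most $s$. A *stencil* of level $i$ is a set $S$ of at most $q$ candidates of level $i$ such that, for the context $v$ of each anchor:

- all contexts in $S$ are within distance $x_i$ of $v$;
- there are weights $w_o\in[-1,1]$ with $\sum_{o\in S}w_o\,Q(V_o)=Q(v)$ for every polynomial $Q$ of degree at most $s$.

For a given anchor and $X\in\{A,R,Y\}$, write $[X]_S=\sum_{o\in S}w_oX_o$. Call $S$ *complete* if $R_o=1$ for all $o\in S$.

At each level, choose a largest family of disjoint stencils, and their weights, by a fixed measurable rule involving only the contexts of the anchors and of that level's candidates. List these stencils by increasing level as $S_1,S_2,\dots$. Continue the list with empty stencils. By convention, these have level $I+1$, are complete, and satisfy $[A]=[Y]=0$ and $[R]=1$.

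**Local estimators.** Deal the list cyclically into $2K$ sequences. Let $k_0\in\mathbb N$ and $\vartheta\in(0,1)$ be the constants fixed in Section 6.3. For a sequence $S'_1,S'_2,\dots$, let $\bar R_k$ be the average of $[R]$ over $S'_{kk_0+1},\dots,S'_{(k+1)k_0}$, and define
$$\mathsf a_j=[A]_{S'_1}\prod_{k=1}^{j-1}(1-\bar R_k),\qquad \mathsf b_j=[Y]_{S'_j}\,\mathbf 1\{S'_j\text{ is the first complete stencil of the sequence}\}.$$
The series $\sum_j\mathsf a_j$ imitates $a=\mu\sum_{j\ge1}(1-g)^{j-1}$, and $\sum_j\mathsf b_j$ estimates $b$.

We evaluate one random term of each series, as in Rhee and Glynn (2015). For each sequence, draw $j\ge1$ independently with probability $\pi_j=(1-\vartheta)\vartheta^{j-1}$ and read its first $k_0j$ stencils. For anchor $l$, let $\tilde a_l$ be the average of $\mathsf a_j/\pi_j$ over the first $K$ sequences. Let $\tilde b_l$ be the average of $\mathsf b_j/\pi_j$ over the other $K$. The use of disjoint observations for the two estimators is the double cross-fitting of Newey and Robins (2018).

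Finally, read the anchors and set
$$T=\frac1K\sum_{l=1}^K\big(f_{\tilde a_l,\tilde b_l}-f_{\hat a,\hat b}\big)(O_{(l)}).$$
The estimator $\hat{\mathcal R}$ is the average of $WT$ over the $m$ seeds.

**Proposition 3.** *Assume that $N\ge C$, $m\le N/2$, $L\le\log N$, and that $K=1$ or $L=1$. The design is one-stage. Its number of readings is at most a sum of $m$ independent variables, each with mean and variance at most $CK$. For every $P\in\mathcal M$, with $\Delta=\|\hat a-a\|^2+\|\hat b-b\|^2$,*
$$E\big[(\hat{\mathcal R}-\mathcal R(\hat a,\hat b))^2\big]\le e^{CL}\,\frac{K^{-2}+\Delta}{m}+C_K\Big\{(NL)^{-2s/d}+e^{CL}\Big(N^{-\gamma}+\frac{N^{-(\alpha\wedge\beta)/d}}m\Big)\Big\},\tag{6}$$
*where $C_K$ may also depend on $K$.*

## 4 Optimizing the survey sampling design

This section shows that, above the threshold of Theorem 1, estimating the remainder takes a vanishing share of the budget. The reason is visible in (6): a cluster costs about $K$ readings, whereas its variance is about $K^{-2}+\Delta$.

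Let $\sigma^2(V)=\operatorname{Var}(D\mid V)$. For a summary taking finitely many values, Chambaz et al. (2018) obtain the optimal variance $(P\sigma)^2$ for their stratified determinantal design, under assumptions that include A3. It corresponds to inclusion probabilities proportional to $\sigma$. We keep these probabilities away from zero by fixing $\tau>0$ and setting $h_\tau=(\sigma\vee\tau)/P(\sigma\vee\tau)$.

**Theorem 4.** *Assume that $n\to\infty$ and $N/n^{d/(2s)}\to\infty$. For every $\tau>0$, there are procedures with budget $n$ returning $\psi_n$ and $\sigma_n$ with the following properties.*

1. *For every $\sigma_0>0$, the distribution function of $\sqrt n(\psi_n-\Psi(P))/\sigma_n$ converges to the standard normal one, uniformly over $\{P\in\mathcal M:P\sigma^2\ge\sigma_0^2\}$.*
2. *For every $P\in\mathcal M$, $\sigma_n^2$ converges in probability to $P(\sigma^2/h_\tau)$. This limit is at most $P\sigma\,(P\sigma+\tau)$, and it equals $(P\sigma)^2$ if $\sigma\ge\tau$.*

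Thus the usual Wald CIs are uniformly asymptotically valid on these sets. No condition on the remainder is needed.

## 5 Example: a treatment effect with Lipschitz nuisance functions

Let $A$ be binary, so that $\psi$ is the adjusted mean difference identifying the average treatment effect on the treated. Take $\alpha=\beta=1$ and $d=8$. Theorem 1 gives the following rates.

| Size of the file | Minimax error with $n$ readings |
|---|---|
| $N=n$ | $(n\log n)^{-1/4}$ |
| $N=n^{3/2}$ | $n^{-3/8}(\log n)^{-1/4}$ |
| $N\ge n^2$ | $n^{-1/2}$ |

Under any design satisfying (3), the error is at least of order $n^{-1/3}$ for every $N$. When $N/n^2\to\infty$, Theorem 4 provides CIs of width of order $n^{-1/2}$.

## 6 Proofs

### 6.1 Proof of Theorem 1

**Upper bound.** Since $|\psi|\le2/c_0$, we may assume that $n$ is large. Apply Proposition 3 with $K=1$ and $\hat a=\hat b=0$, noting that $\mathcal R(0,0)=\theta$. Take $m=\lfloor cn\rfloor$, with $c$ so small that the bound on the number of readings has mean at most $n/4$. If more than $n/2$ readings are called for, set $\hat{\mathcal R}=0$ instead. By Chebyshev's inequality, this adds at most $C/n$ to the mean squared error.

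Estimate $E[AY]$ and $\zeta$ by empirical means over the first $\lfloor n/2\rfloor$ observations, truncating the second from below at $c_0$. Substituting the three estimators in the definition of $\psi$ gives
$$E[(\hat\psi-\psi)^2]\le C\big\{(NL)^{-2s/d}+e^{CL}(n^{-1}+N^{-\gamma})\big\}.$$
Let $z=nN^{-2s/d}$ and $\eta=(\gamma-2s/d)/2<1/2$. Take $L=\max(1,\lfloor c\Lambda\rfloor)$, with $c$ so small that $L\le\log N$ and $e^{CL}\le C(e+z)^\eta$. Then $L$ is of order $\Lambda$, and
$$e^{CL}N^{-\gamma}\le CN^{\eta-\gamma}\le C(N\Lambda)^{-2s/d}.$$
If $z\le1$, then $e^{CL}/n\le C/n$. If $z>1$, then $e^{CL}/n\le Cz^{\eta-1}N^{-2s/d}\le C(N\Lambda)^{-2s/d}$. This proves the upper bound.

**The lower bound $n^{-1/2}$.** In all lower bounds, $A=1-R$ is binary, $Y=0$ when $A=1$, and $Y\in\{-1,1\}$ when $A=0$.

Take $V$ uniform, $g=1/2$ and $b=\pm c/\sqrt n$, so that $\psi=\mp c/\sqrt n$. Each reading contributes at most $Cc^2/n$ to the Kullback–Leibler (KL) divergence. Le Cam's two-point argument gives the bound.

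For the other term we may assume that $N$ is large. We combine perturbations of the type used by Robins et al. (2009) with moment matching (Wu and Yang, 2016; Zeng et al., 2024). The additional task is to control the information in each adaptively chosen reading.

**A family of laws.** Fix a nonzero smooth function $0\le\chi\le1$ supported in $(0,1)^d$. Given $k$, let $\iota=\lceil k^{1/d}\rceil$. Choose $k$ cells of the regular grid of mesh $1/\iota$, and let $\chi_j$ be $\chi$ rescaled to cell $j$. For a small constant $e_0\le1/4$, put
$$\delta_1=e_0\iota^{-\alpha},\qquad\delta_2=e_0\iota^{-\beta},\qquad\delta=\delta_1\delta_2 .$$
Given $\lambda_j>0$ and $u_j,w_j\in\{-1,1\}$, let $V$ fall in cell $j$ with probability proportional to $\lambda_j$ and be uniform there. On that cell set
$$g=\tfrac12(1+\delta_1u_j\chi_j),\qquad b=\delta_2w_j\chi_j\,(1-\delta_1u_j\chi_j),$$
and set $g=1/2$, $b=0$ elsewhere. The bumps have disjoint supports and Hölder norms at most $Ce_0$. Hence these laws belong to $\mathcal M$ when $e_0$ is small. Expanding $\zeta\psi=-P[(1-g)b]$ gives
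$$\zeta\psi=\frac{\sum_j\lambda_j\,(c_2\,\delta\,u_jw_j-c_1\,\delta_2\,w_j)}{\sum_j\lambda_j},\qquad c_1=\tfrac12\int\chi(1+\delta_1^2\chi^2)\le1,\quad c_2=\int\chi^2.\tag{7}$$
Relative to the law with $g=1/2$ and $b=0$, a reading in cell $j$ has density $1+u_jx+w_jy$, where
$$x=\delta_1\chi_j(V)(2R-1),\qquad y=\delta_2\chi_j(V)\big(1-\delta_1^2\chi_j^2(V)\big)Y .$$

**Lemma 5.** *Consider two hypotheses $\pm$ under which, given all contexts, the pairs $(u_j,w_j)$ are independent with probabilities $(1\pm\kappa_juw)/4$, where $|\kappa_j|\le1/2$. Suppose that a procedure makes a new reading in cell $j$, where it has already made $r$ readings. Given the past, the KL divergence between the two laws of this reading is at most $C\kappa_j^2r^2\delta^2$.*

*Proof.* The choice of indices depends only on the observed past, so it does not enter the posterior law. Let $\langle\cdot\rangle$ denote expectation under the law on $\{-1,1\}^2$ proportional to $\prod_{i\le r}(1+ux_i+wy_i)$, the product running over the earlier readings in the cell.

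Each factor is at least $1/2$, so flipping $w$ changes the logarithm of the product by at most $4r\delta_2$. Therefore $|\langle w\rangle|$ and $|\langle uw\rangle|$ are at most $2r\delta_2$. Likewise, $|\langle u\rangle|$ and $|\langle uw\rangle|$ are at most $2r\delta_1$.

The two posterior means of $u_j$ are $(\langle u\rangle\pm\kappa_j\langle w\rangle)/(1\pm\kappa_j\langle uw\rangle)$. They differ by
$$\frac{2|\kappa_j|\,\big|\langle w\rangle-\langle u\rangle\langle uw\rangle\big|}{1-\kappa_j^2\langle uw\rangle^2}\le11|\kappa_j|r\delta_2 .$$
Symmetrically, the posterior means of $w_j$ differ by at most $11|\kappa_j|r\delta_1$. Since $|x|\le\delta_1$ and $|y|\le\delta_2$, the two predictive densities differ by at most $22|\kappa_j|r\delta$. Both are at least $1/2$, and we conclude by bounding the KL divergence by the $\chi^2$-divergence. ∎

**The priors.** Let $L=\lceil\Lambda\rceil$. For $0\le i\le L$, define
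$$z_i=\frac{1+i^2}{40L}\le\frac L{20},\qquad\gamma_i=\prod_{0\le j\le L,\ j\ne i}\frac{1+j^2}{j^2-i^2}.$$
By Lagrange interpolation, $\sum_i\gamma_iz_i^j=\mathbf 1\{j=0\}$ for $0\le j\le L$. We have $\prod_{j\ge1}(1+j^{-2})<4$, and $\prod_{j\ne i}|j^2-i^2|=(L-i)!\,(L+i)!/2$ for $i\ge1$. Hence, for all $i$,
$$|\gamma_i|\le\frac8{1+i^2}\,\frac{(L!)^2}{(L-i)!\,(L+i)!}\le\frac{8\,e^{-i^2/(2L)}}{1+i^2}.$$
Let $\nu$ be the signed measure with mass $\gamma_ie^{z_i}$ at $z_i$. Then $|\nu|(\{z_i\})\le9/(1+i^2)$ and $|\nu|(\mathbb R)\le20$. The numbers $\nu_j=\int z^je^{-z}\,d\nu/j!$ satisfy
$$\nu_0=1,\qquad\nu_1=\dots=\nu_L=0,\qquad|\nu_j|\le20\,\frac{(L/20)^j}{j!}\le20\cdot7^{-j}\quad(j>L).\tag{8}$$
In particular, $\nu(\mathbb R)=\sum_j\nu_j\ge1/2$.

On $(0,\infty)$, put $\omega=2|\nu|+ze^{-z}dz$, $\kappa=d\nu/d\omega$ and $Z=\int z^{-1}d\omega$. Then $|\kappa|\le1/2$ and $1\le Z\le CL$. Let $\lambda$ have law $z^{-1}\omega(dz)/Z$. The preceding bounds give
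$$1\le Z\,E\lambda\le41,\qquad Z\,E\lambda^2\le3,\qquad Z\,E[\lambda\kappa(\lambda)]\ge\tfrac12.\tag{9}$$
Take $k=\lceil2NZ\rceil$, so that $N\le k\le CN\Lambda$. Under hypothesis $\pm$, the triples $(\lambda_j,u_j,w_j)$ are independent. Each $\lambda_j$ is distributed as $\lambda$, and $(u_j,w_j)$ has conditional probabilities $(1\pm\kappa(\lambda_j)uw)/4$.

By (9), the sums $\sum\lambda_j$, $\sum\lambda_jw_j$ and $\pm\sum\lambda_ju_jw_j$ have variances at most $CN$. Their means are respectively at most $CN$, zero, and at least $N$. Also $\delta_1\sqrt N\to\infty$, because $\alpha<d/2$ and $\Lambda\le\log(e+N)$. Thus (7) shows that $\pm\psi\ge c\delta$ with probability tending to one under hypothesis $\pm$.

**Information bound.** Give cell $j$ an independent Poisson$(\lambda_j)$ number $M_j$ of observations, and put all observations in random order. By (9), $\sum M_j$ has mean at least $2N$ and variance at most $CN$, so it exceeds $N$ with probability tending to one. In that case, run the procedure on the first $N$ observations. Given the parameters, these are independent with the law described above.

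The contexts have the same joint law under both hypotheses. Given them, Lemma 5 applies with $\kappa_j=\bar\kappa(M_j)$, where
$$\bar\kappa(M)=\frac{\int z^{M-1}e^{-z}\,d\nu}{\int z^{M-1}e^{-z}\,d\omega}.$$
The denominator is at least $M!/2^{M+1}$. By (8), $\bar\kappa(M)=0$ for $2\le M\le L+1$, and $M|\bar\kappa(M)|\le80(2/7)^{M-1}\le80e^{-L}$ for $M>L+1$.

A new reading in cell $j$ has $r\le M_j-1$ predecessors, so cells with $M_j=1$ contribute nothing. By the chain rule, the KL divergence of the whole transcript is at most
$$Cn\delta^2e^{-2L}\le Ce_0^4\,nN^{-2s/d}e^{-2L}\le Ce_0^4 .$$
For small $e_0$, Pinsker's inequality bounds the total variation distance by $1/4$. The two error probabilities of the test $\operatorname{sign}(\hat\psi)$ then add up to at least $3/4$. By Markov's inequality, each is at most $\sup_PE_P[(\hat\psi-\psi)^2]/(c\delta)^2+o(1)$. Hence $\mathcal E(n,N)\ge c\delta\ge c(N\Lambda)^{-s/d}$. ∎

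### 6.2 Proof of Theorem 2

Use the same family with $\lambda_j=1$, $\kappa_j=1/2$ and $k=\iota^d$, so that $V$ is uniform. Let $n_j$ be the number of sampled observations in cell $j$. Since $\sum_{r<n_j}r^2=\binom{n_j}2+2\binom{n_j}3$, Lemma 5 and (3) bound the KL divergence by
$$C\delta^2\Big\{\binom N2\frac1k\Big(\frac{\bar hn}N\Big)^2+2\binom N3\frac1{k^2}\Big(\frac{\bar hn}N\Big)^3\Big\}\le C\bar h^3e_0^4\,k^{-2s/d}\Big(\frac{n^2}k+\frac{n^3}{k^2}\Big).$$
If $k\ge n^{2d/(d+2s)}$, then $k\ge n$ and this is at most $C\bar h^3e_0^4$. Choose $e_0$ to make it at most $1/8$.

By (7), $\zeta\psi$ has prior mean $\pm c_2\delta/2$ and standard deviation at most $C\delta_2k^{-1/2}$, which is $o(\delta)$ as $k\to\infty$. So there is a constant $k_1$ such that $\pm\psi\ge c\delta$ with probability at least $0.9$ whenever $k\ge k_1$. Take for $k$ the smallest $d$th power above $\max(k_1,n^{2d/(d+2s)})$. The preceding testing argument gives the lower bound $c\delta\ge c\,n^{-2s/(d+2s)}$. ∎

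### 6.3 Proof of Proposition 3

The contexts and the randomization determine which observations are read. Each seed requires at most $K+qk_0\sum j$ readings, the sum running over its $2K$ independent geometric indices. This proves the claims on the design.

We return $0$ for lack of observations with probability at most $C_Ke^{-cN}$. Since $\mathcal R(\hat a,\hat b)$ is bounded, the contribution of this event is absorbed in (6). We may therefore analyze an ideal version, in which fresh independent observations complete the folds and supply any missing anchors.

**Step 1: positions.** Let $z(v)=\sum_k3^{-k}z_k(v)$, where $z_k(v)$ is the $k$th interleaved digit of $v$. This map is injective. Let $F$ be the distribution function of $z(V)$, and let $\xi$ be the independent uniform variable used to break ties. Define the *position*
$$U=(1-\xi)\,F(z(V)-)+\xi\,F(z(V)).$$
It is uniform on $[0,1)$, and $z(V)=F^{-1}(U)$ almost surely. Thus $V$ is a function of $U$, and $(A,Y)$ has the same conditional law given $U$ as given $V$.

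The positions are not observed, but their circular order is the one used by the design. The positions in each fold form a homogeneous Poisson process on the circle. For each $j$, up to null sets, $[0,1)$ splits into at most $2^{jd}$ intervals on each of which $V$ stays in a cube of side $2^{-j}$.

**Step 2: the signed weight.** The Laguerre polynomials are orthonormal for $e^{-x}dx$, so $\varphi_L$ is a probability density. If $jx\le1/2$, the terms of $\mathcal L_j(x)$ alternate and decrease in modulus, so $\mathcal L_j(x)\ge1/2$. Hence
$$\varphi_L\ge L/8\quad\text{on }[0,1/(2L)].\tag{10}$$
Replacing the polynomial coefficients in (5) by their absolute values and integrating gives
$$\bar c_L\le L\sum_{k,l}\binom{L-1}k\binom{L-1}l\binom{k+l}k\le L\,9^{L-1}\le18^{L-1}.$$
Since $\sum_i2^i(L_i-1)\le L\sum_i2^{-i\varepsilon}$, we obtain $|W|\le e^{CL}$.

Fix a seed. In a fold of level $i$, the displacement from the seed to the member of rank $j$ is $X/t_i$, where $X$ has the Gamma$(j,1)$ law. The member is missing if $X/t_i\ge1$.

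Let $\mathbb P$ be the law of the actual construction. Let $\mathbb P^*$ be the law obtained when each $X$ is instead drawn independently from $\varphi_{L_i}$, all else being unchanged. The statistic $T$ depends on the ranks only through the candidates, and the folds are independent. Therefore (5) yields
$$E[WT]=E^*[T].\tag{11}$$
Under both laws, each anchor has a uniform position, by rotation invariance. By (10), under $\mathbb P^*$ the position of a candidate of level $i$ has conditional density at least $1/(32r_i)$ within distance $r_i$ of the seed.

**Step 3: stencils exist at low levels.** Let $\ell_k$ be the level of $S_k$. We claim that, for $0\le i\le I$,
$$\mathbb P^*(\ell_k>i)\le CKk\,2^{-i},\qquad\mathbb P(\ell_k>i)\le CKkL\,2^{-i}.\tag{12}$$

By Step 1, we can partition $[0,1)$ into at most $3/r_i$ intervals of length at most $r_i$, each mapped into a cube of side $x_i$. Let $J$ be the interval containing the seed. Under $\mathbb P^*$, thin the candidates of level $i$ so that each is retained with probability $|J|/(32r_i)$ and is then uniform on $J$. Given $J$, the retained positions are independent of the anchors. Their number $M$ is binomial, so
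$$E^*[(M+1)^{-1}\mid J]\le32\,r_i2^{-i}/|J| .$$

Consider the following peeling of a finite set of positions. Attach to each position the vector in $\mathbb R^q$ of the monomials of its context. Among the subsets whose vectors form a basis of the span, choose one of largest volume, breaking ties by a fixed total order on finite subsets of $[0,1)$. By Cramer's rule, every vector of the set is a combination of this basis with coefficients in $[-1,1]$ (this is Auerbach's argument). Remove the basis, and repeat for $k$ rounds or until the set is empty. At most $kq$ positions are removed.

Let $\mathcal Z$ be the set of $u\in J$ that are removed when we peel the retained positions together with $u$. By exchangeability, $E^*[\,|\mathcal Z|\mid J,M]\le|J|\,kq/(M+1)$. Thus
$$E^*[\,|\mathcal Z|\mid J]\le32\,kq\,r_i2^{-i}.$$
If $u\in J\setminus\mathcal Z$, then deleting $u$ changes neither the span nor the chosen basis in any round. The $k$ bases are therefore those obtained from the retained positions alone, and each reproduces the vector of $u$. If all anchors lie in $J\setminus\mathcal Z$, these bases are $k$ disjoint stencils of level $i$, and $\ell_k\le i$.

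A given anchor is uniform, and it is independent of $\mathcal Z$ given $J$. Summing over the possible intervals, it lies in $\mathcal Z$ with probability at most $96\,kq\,2^{-i}$.

An anchor can lie outside $J$ only if $K>1$, in which case $L=1$. The displacement to the last anchor, counted as $1$ if the fold is too small, is independent of the seed and has mean at most $8K/N$. It therefore crosses an endpoint of the partition with probability at most $24K/(Nr_i)\le CK2^{-i}$. This proves the first bound in (12).

If $L_i=1$, the same argument applies under $\mathbb P$. If $L_i>1$, then $2^i<L$ and the second bound is trivial. The claim follows.

Set $\rho_k=x_{\ell_k}$, with $x_{I+1}=1$. This sequence is nondecreasing. By (4), (12), $2(1+\varepsilon)s<d$ and $L\le\log N$,
$$E^*[\rho_k^s]\le CKk\Big\{(NL)^{-s/d}\sum_{i\ge0}2^{\,i(2(1+\varepsilon)s/d-1)}+N^{-1/2}\Big\}\le CKk\,(NL)^{-s/d}.\tag{13}$$

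**Step 4: the local estimators.** In this step we condition on the $\sigma$-field $\mathcal G$ generated by the positions of the anchors and candidates. The conditional laws are the same under $\mathbb P$ and $\mathbb P^*$. Fix an anchor with context $v$.

Stencils reproduce the Taylor polynomials at $v$. Hence the means of $[A]_{S_k}$ and $[R]_{S_k}$ are within $C\rho_k^\alpha$ of $\mu(v)$ and $g(v)$. Given that $S_k$ is complete, the mean of $[Y]_{S_k}$ is within $C\rho_k^\beta$ of $b(v)$. These bounds are trivial for empty stencils. For large $N$, (4) and M2 also show that every stencil satisfies
$$\big|1-E([R]_{S}\mid\mathcal G)\big|\le1-c_0/2 .$$

Let $p=2/\varepsilon$. The variables $[R]_S$ are independent and bounded by $q$. By Hoeffding's inequality, we can fix $k_0$ so that $1-\bar R_k$ has $L^p$-norm at most $1-c_0/4$. Stencils are complete independently, each with probability at least $c_0^q$. Set
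$$\vartheta=\max\big\{1-c_0/4,\ (1-c_0^q)^{1/p}\big\}.$$
Then $\mathsf a_j$ and $\mathsf b_j$ have $L^p$-norms at most $q\vartheta^{j-1}$. The randomized terms $\mathsf a_j/\pi_j$ and $\mathsf b_j/\pi_j$ thus have $L^p$-norms at most $q/(1-\vartheta)$, and they have the same means as the corresponding series.

It follows that $\tilde a_l$ and $\tilde b_l$ have $L^p$-norms at most $C$ and variances at most $C/K$. The family $(\tilde a_l)$, the family $(\tilde b_l)$ and the anchors are mutually independent. In particular, $E[|T|^p\mid\mathcal G]\le C$.

Let $e_a$ and $e_b$ be the conditional biases of $\tilde a_l$ and $\tilde b_l$. For $e_a$, compare the mean of $\mathsf a_j$ with $\mu(v)(1-g(v))^{j-1}$, one factor at a time. For $e_b$, condition on the index of the first complete stencil. This gives
$$|e_a|\le C\sum_{j\ge1}j\vartheta^j\rho_{2Kk_0j}^\alpha,\qquad|e_b|\le C\sum_{j\ge1}\vartheta^j\rho_{2Kk_0j}^\beta.\tag{14}$$

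**Step 5: bias and second moment.** We have $\rho_k^\alpha\rho_{k'}^\beta\le\rho_k^s+\rho_{k'}^s$, so (13) and (14) give $E^*|e_ae_b|\le C_K(NL)^{-s/d}$. By (1), the conditional mean of the $l$th summand of $T$ is $g\{(\hat a-a)(\hat b-b)-e_ae_b\}$, evaluated at the anchor. Using (11), we obtain
$$\big|E[WT]-\mathcal R(\hat a,\hat b)\big|\le C_K(NL)^{-s/d}.\tag{15}$$

For the second moment, add and subtract $f_{a,b}$ in $T$, and note that $\|f_{\hat a,\hat b}-f_{a,b}\|^2\le C\Delta$. Given $\mathcal G$ and the local estimators, the first two terms of (1) are centered and independent across anchors. Their average therefore has second moment at most $CK^{-1}\max_lE[K^{-1}+e_a^2+e_b^2]$. The third term has conditional second moment at most $C(K^{-1}+e_a^2)(K^{-1}+e_b^2)$. As $e_a$ and $e_b$ are bounded,
$$E[T^2]\le C\big(\Delta+K^{-2}+\max_lE[\,|e_a|+|e_b|\,]\big)\le C(\Delta+K^{-2})+C_KN^{-(\alpha\wedge\beta)/d}.\tag{16}$$
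The last inequality is trivial if $K=1$. If $L=1$, then $\mathbb P=\mathbb P^*$, and it follows from (13), (14) and Jensen's inequality.

**Step 6: covariance between clusters.** We use a stabilization argument in the manner of Penrose and Yukich (2001). For a given seed, let $\bar k$ be $2Kk_0$ times its largest geometric index. Only $S_1,\dots,S_{\bar k}$ enter $T$. The variable $\bar k$ is independent of all positions, and $E\bar k\le C_K$.

Define the *reach* $\Xi$ as the largest displacement from the seed to an anchor or to a candidate of level at most $\ell_{\bar k}$. A missing one counts as $1$. Examining the levels in turn shows that, for $u\le1/4$, the variable $WT\,\mathbf 1\{\Xi<u\}$ depends on the folds only through their members within distance $u$ of the seed.

The largest of the $2^i$ displacements of level $i$ has mean at most $C(L_i+i)/t_i$, by the exponential moments of the Gamma law. It is independent of the event $\{\ell_{\bar k}\ge i\}$, which has probability at most $C_KL2^{-i}$ by (12). Therefore
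$$E\,\Xi\le\frac{8K}N+C_K\frac{\log^2N}N\sum_{i\le I}2^{i\varepsilon}\le C_KN^{\varepsilon-1}.$$

Now take two seeds, with statistics $Z_1,Z_2$ of the form $WT$, and let $u$ be half the circular distance between them. Condition on their two positions. The two conditional means are uncorrelated, since each depends on one position only.

The variables $Z_1\mathbf 1\{\Xi_1<u\}$ and $Z_2\mathbf 1\{\Xi_2<u\}$ are conditionally independent, because they involve the Poisson processes on disjoint arcs. The conditional $L^p$-norms of $Z_1$ and $Z_2$ are at most $e^{CL}$. Hölder's and Jensen's inequalities then give
$$|\operatorname{Cov}(Z_1,Z_2)|\le e^{CL}\,\mathbb P(\Xi_1\ge u)^{1-2/p}\le e^{CL}(4E\,\Xi)^{1-\varepsilon}\le C_Ke^{CL}N^{-\gamma}.\tag{17}$$
Here we used that $u$ is uniform on $[0,1/4]$ and independent of $\Xi_1$.

Finally, $\operatorname{Var}(\hat{\mathcal R})\le e^{CL}E[T^2]/m+|\operatorname{Cov}(Z_1,Z_2)|$. Together with (15), (16) and (17), this proves (6). ∎

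### 6.4 Proof of Theorem 4

Take three disjoint parts of the file, each of size $N'=\lfloor N/3\rfloor$. Note that $n/N\to0$. Constants may now depend on $\tau$, and the symbols $o_P,O_P$ are uniform over $\mathcal M$.

**Pilot.** Read $n_0=\lceil\sqrt n\rceil$ observations of the first part. Let $X=(AY,A,RY,R,A^2)$. Estimate its first and second conditional moments given $V$ by local averages on a regular grid with about $\sqrt{n_0}$ cells.

For bounded responses, such estimators are $L^2(P)$-consistent for every $P$. Their mean squared error is at most a constant times the number of cells divided by $n_0$, plus the largest squared oscillation of the regression function on a cell (Györfi et al., 2002, Theorem 4.2 and proof of Theorem 4.3).

The functions $\mu$, $g$ and $gb$ are equicontinuous over $\mathcal M$. Taking truncated ratios, we obtain $\hat a,\hat b$ as in Section 3.2 such that $\Delta_n=\sup_{\mathcal M}E\Delta\to0$. Put
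$$F=(F_1,F_2)=(AY-f_{\hat a,\hat b},\ A^2),\qquad \mathcal R=\mathcal R(\hat a,\hat b).$$
By (2), $PF=(\zeta\psi+\mathcal R,\ \zeta)$, and $|\mathcal R|\le\Delta$. Empirical means of $F$ over $n_0$ further observations therefore give consistent estimators of $\psi$ and $\zeta$, which we truncate to their ranges.

Both $F$ and $D$ are linear in $X$, with bounded coefficients. Substitution thus provides uniformly bounded estimators $\hat M=(\hat M_1,\hat M_2)$ of $E[F\mid V]$ and $\hat\sigma$ of $\sigma$. Their $L^2(P)$-errors vanish in probability for each fixed $P$.

Let $\hat h$ be $\hat\sigma\vee\tau$ divided by its average over the unread contexts of the first part. Then $c\le\hat h\le C$ and $P\hat h=1+O_P(N^{-1/2})$.

**Remainder.** Let $K\to\infty$ so slowly that $K\le\log n$ and
$$K^2\Delta_n\to0,\qquad C_K\big(nN^{-2s/d}+K^2N^{-(\alpha\wedge\beta)/d}\big)\to0 .$$
Conditionally on the first part, apply Proposition 3 to the second part with $L=1$ and $m=\lfloor nK^{-3/2}\rfloor$. It makes $O_P(nK^{-1/2})$ readings. Since $\gamma>2s/d$, it gives
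$$n\,E[(\hat{\mathcal R}-\mathcal R)^2]\le CK^{3/2}(K^{-2}+\Delta_n)+o(1)=o(1).\tag{18}$$

**Main sample.** Let $n'=n(1-K^{-1/4})$. In the third part, select observation $i$ independently with probability $p_i=n'\hat h(V_i)/N'$, and let $\eta_i$ be the selection indicator. The total number of readings is $n'+O_P(\sqrt n+nK^{-1/2})$. This is at most $n$ with probability tending to one. Otherwise we stop after the pilot and return arbitrary values. Define
$$\bar F=\frac1{N'}\sum_i\Big\{\hat M(V_i)+\frac{\eta_i}{p_i}\big(F(O_i)-\hat M(V_i)\big)\Big\},\qquad\zeta_n=\bar F_2\vee\frac{c_0}2,\qquad\psi_n=\frac{\bar F_1-\hat{\mathcal R}}{\zeta_n}.$$
With $e_t=(F_1-\hat M_1)-t(F_2-\hat M_2)$, set
$$\sigma_n^2=\frac1{n'\zeta_n^2}\sum_i\eta_i\,\frac{e_{\psi_n}^2(O_i)}{\hat h^2(V_i)}.$$

Given the first part, $\bar F$ has mean $PF$ and variance $O(1/n)$. Hence $\zeta_n=\zeta+O_P(n^{-1/2})$ and, by (18),
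$$\zeta_n(\psi_n-\psi)=\bar F_1-\psi\bar F_2-\mathcal R+o_P(n^{-1/2}).$$
Conditionally, $\bar F_1-\psi\bar F_2-\mathcal R$ is an average of $N'$ independent, identically distributed, centered variables. Their variance is $(N'/n')\,v_n+O(1)$, where $v_n=P(e_\psi^2/\hat h)$. Their third absolute moment is $O((N/n)^2)$. In particular, $\psi_n-\psi=O_P(n^{-1/2})$.

The statistic $n'^{-1}\sum_i\eta_ie_\psi^2(O_i)/\hat h^2(V_i)$ has conditional mean $v_n$ and variance $O(1/n)$. Consequently,
$$\sigma_n^2=v_n/\zeta^2+o_P(1).\tag{19}$$

Since $F_1-\psi F_2=\zeta D+f_{a,b}-f_{\hat a,\hat b}$, we have
$$v_n\ge c\,E\big[\operatorname{Var}(F_1-\psi F_2\mid V)\big]\ge c\,P\sigma^2-C\Delta,$$
where the pilot is held fixed. If $P\sigma^2\ge\sigma_0^2$, then $v_n$ is bounded away from zero with probability tending to one, uniformly. On that event, the conditional Berry–Esseen bound is $O(n^{-1/2})$. With (19) and Slutsky's lemma, this proves the first assertion.

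For fixed $P$, the functions $e_\psi$ and $\hat h$ converge in $L^2(P)$, in probability, to $\zeta(D-E[D\mid V])$ and $h_\tau$. They are bounded, and $\hat h\ge c$. By (19), $\sigma_n^2$ converges in probability to
$$P(\sigma^2/h_\tau)=P\Big(\frac{\sigma^2}{\sigma\vee\tau}\Big)\,P(\sigma\vee\tau)\le P\sigma\,(P\sigma+\tau).$$
This limit equals $(P\sigma)^2$ when $\sigma\ge\tau$. ∎
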